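# How many continuous perturbations are needed to stabilize a linear optimization problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** Goberna and Todorov proved that a continuous linear optimization problem with $n$ variables and compact Hausdorff index set $T$ can be made stable by an arbitrarily small perturbation. We determine how far this perturbation can be chosen to depend continuously on the data. A rule is a continuous map that assigns to each problem a perturbation of norm at most $\varepsilon$. For finite $T$, the least number of rules such that every problem is stabilized by at least one of them is exactly $\min\{|T|,n+1\}+2$. For infinite $T$, this number is $n+3$ if the perturbations must lie in a compact set, and $3$ otherwise. The first formula also holds for conic programs over any finite-dimensional proper cone, with the dimension of the cone in place of $|T|$. We also find the corresponding number for each element of the primal and the dual partitions that has non-empty interior. The main lower bound combines a fixed point argument with a Borsuk–Ulam theorem for flags.

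**Key words** linear programming – linear semi-infinite programming – stability – topological lower bounds

## 1 Introduction

Fix an integer $n\ge1$, a non-empty compact Hausdorff space $T$, and a closed linear subspace $V\subset\mathcal C(T)$ that contains the constants. Put $m:=\dim V\le\infty$. A parameter
$$\pi=(a,b,c)\in\Pi:=V^n\times V\times\mathbb R^n$$
determines the pair of problems
$$P:\ \text{Min } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T,$$
$$D:\ \text{Max }\sum_{t\in T}\lambda_tb_t\quad\text{s.t. }\sum_{t\in T}\lambda_ta_t=c,\ \lambda\ge0,$$
where $\lambda$ has finite support. The space $\Pi$ carries the supremum norm of all the coefficients.

The main case is $V=\mathcal C(T)$. It gives linear programming, with $m=|T|$, when $T$ is finite, and continuous linear semi-infinite programming, with $m=\infty$, otherwise. Other subspaces give the conic constraints $Ax-b\in K$, where $K$ is a finite-dimensional proper cone (closed, convex, pointed and with interior points). Indeed, take $e\in\operatorname{int}K$, let $T$ be the base $\{\lambda\in K^*:\lambda(e)=1\}$ of the dual cone, and let $V$ consist of the linear functions restricted to $T$. Then $m=\dim K$, and $D$ is the usual conic dual.

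Each of $P$ and $D$ is inconsistent (I), bounded (B) or unbounded (U). This gives the *primal partition* $\{\Pi^P_I,\Pi^P_B,\Pi^P_U\}$, the *dual partition* $\{\Pi^D_I,\Pi^D_B,\Pi^D_U\}$, and the *primal-dual partition* into the non-empty sets $\Pi_{XY}:=\Pi^P_X\cap\Pi^D_Y$. By weak duality, $\Pi^P_U=\Pi_{UI}$ and $\Pi^D_U=\Pi_{IU}$. A parameter is *stable* for a partition if it is interior to one of its elements. For $V=\mathcal C(T)$, Goberna and Todorov [7,8] showed that all three partitions have the same set of stable parameters,
$$\Pi_s=\mathcal U\cup\mathcal B\cup\mathcal I,\qquad \mathcal U:=\operatorname{int}\Pi_{UI},\quad\mathcal B:=\operatorname{int}\Pi_{BB},\quad\mathcal I:=\operatorname{int}\Pi_{IU},$$
and that $\Pi_s$ is dense. They also showed that, for $|T|$ large enough, each element of the primal and the dual partitions has dense interior. We call the parameters outside $\Pi_s$ *ill-posed*.

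The distance to ill-posedness is studied in [12,2,3], and finer partitions in [1]. Genericity results for conic programs are collected in [5], and [4] estimates the condition number of a randomly perturbed linear program. This literature shows that stabilizing perturbations are plentiful. We ask whether they can be computed from the data by a few continuous formulas.

A *rule of size $\varepsilon$* on $S\subset\Pi$ is a continuous map $E:S\to\Pi$ with $\|E(\pi)\|\le\varepsilon$ for all $\pi$. It is *compact* if its range is relatively compact. Every rule is compact when $m<\infty$. In general, compactness means that the functions used as perturbations are equicontinuous.

For an open set $G\subset\Pi$, let $\kappa(S,G)$ be the least $k$ with the following property: for every $\varepsilon>0$ there are rules $E_1,\dots,E_k$ of size $\varepsilon$ on $S$ such that
$$\text{for each }\pi\in S\text{ there is an }i\text{ with }\pi+E_i(\pi)\in G.\tag{1}$$
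Define $\kappa_c(S,G)$ in the same way with compact rules. If $S$ and $G$ are cones, rescaling shows that a single value of $\varepsilon$, however large, gives the same numbers.

Table 1 lists our results. The restrictions on $m$ exclude only the cases in which $G$ is empty.

| $S$ | $G$ | Restriction | $\kappa_c$ (equal to $\kappa$ if $m<\infty$) | $\kappa$ if $m=\infty$ |
|---|---|---|---|---|
| $\Pi$ | $\Pi_s$ | none | $\min\{m,n+1\}+2$ | $3$ |
| $\Pi^P_I,\ \Pi^D_U$ | $\operatorname{int}S$ | $m\ge n+1$ | $n+1$ | $1$ |
| $\Pi^P_B,\ \Pi^D_B,\ \Pi_{BB}$ | $\operatorname{int}S$ | $m\ge n$ | $n+1$ | $1$ |
| $\Pi^P_U,\ \Pi^D_I$ | $\operatorname{int}S$ | none | $1$ | $1$ |

Table 1

For instance, given any $n+2$ rules for linear programs with $n$ variables and a fixed number $m>n$ of constraints, there is one program that all of them send to ill-posed programs. The obstruction persists for every finite $m>n$, although three rules are enough for semi-infinite programs.

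Counting continuous local solutions is the idea behind the genus of Schwarz [14] and the topological complexity of Smale [15]. We know of no earlier computation of such numbers for the stabilization problem. Connectedness of $\Pi$ rules out a single rule when $m\ge n$, and for $m<\infty$ a covering dimension argument gives the upper bound $\dim\Pi+1=mn+m+n+1$. The exact value depends neither on the cone nor, once $m>n$, on its finite dimension.

Section 2 contains the geometric and topological tools. Section 3 proves the first row of Table 1, which is the main result. Sections 4 and 5 treat the elements of the primal and the dual partitions.

## 2 Preliminaries

Unmarked norms and distances refer to the supremum norm, and $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$. We write $a_t$ or $a(t)$ as convenient, and $E^a$, $E^c$ for the first and last components of a rule $E$. A convex set is *solid* if it has interior points, and $\operatorname{rint}$ denotes relative interior. With $\pi$ we associate the cone $M:=\operatorname{cone}\{a_t,\ t\in T\}$ and, as in [2,3], the closed convex sets
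$$Q:=\operatorname{conv}\{a_t,\ t\in T\},\qquad Z:=\operatorname{conv}(Q\cup\{-c\}),$$
$$H:=\operatorname{conv}\{(a_t,b_t),\ t\in T\}+\mathbb R_+(0_n,-1).$$

These three sets are 1-Lipschitz functions of $\pi$ for the Hausdorff distance. Hence the condition that a given point be interior, or exterior, to one of them is open in $\pi$. The function $h(\pi):=d(0_{n+1},H)$ is also 1-Lipschitz.

The set $Q$ is solid if and only if the constant $1$ and the $n$ coordinates of $a$ are linearly independent. In that case $Z$ and $H$ are solid too. Moreover, $\dim Q\le m-1$ and $\dim Z\le m$.

For $V=\mathcal C(T)$, the first lemma restates results of [7,8]. We include a proof to cover general $V$.

**Lemma 1** *We have*
$$\mathcal U=\{\pi:0_n\notin Z\},\quad\mathcal B=\{\pi:0_n\in\operatorname{int}Z,\ 0_{n+1}\notin H\},\quad\mathcal I=\{\pi:0_{n+1}\in\operatorname{int}H\}.$$
*No other parameter is stable for any of the three partitions.*

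*Proof* By separation, $0_{n+1}\notin H$ if and only if $P$ has a strictly feasible point, and $0_n\in\operatorname{int}Z$ if and only if $c\in\operatorname{int}M$. If $0_n\notin Z$, some $y$ satisfies $a_t'y>0>c'y$ for all $t$, so $P$ is unbounded. If $0_{n+1}\in\operatorname{int}H$, then $M=\mathbb R^n$ and some convex combination of the $(a_t,b_t)$ equals $(0_n,\beta)$ with $\beta>0$, so $D$ is unbounded. Thus the three sets on the right are open subsets of $\Pi_{UI}$, $\Pi_{BB}$ and $\Pi_{IU}$. Let $\pi$ belong to none of them.

Suppose that $0_n\in\operatorname{bd}Z$. There are arbitrarily small $v\notin Z$, and for these $(a-v,b,c+v)\in\Pi_{UI}$. On the other hand, $(1-\theta)q=\theta c$ for some $q\in Q$ and $\theta\in[0,1]$. If $\theta>0$, then $D$ is consistent. If $\theta=0$, then $(a+\delta c,b,c)$ has a consistent dual for every $\delta>0$.

Otherwise $0_n\in\operatorname{int}Z$ and $0_{n+1}\in\operatorname{bd}H$. Then arbitrarily small translations of $(a,b)$ give parameters in $\Pi_{BB}$, while $(a,b+\delta,c)\in\Pi_{IU}$ for every $\delta>0$.

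In both cases, neither the primal nor the dual status is constant near $\pi$. ∎

The next lemma shows that counting rules is the same as counting the continuous pieces of one discontinuous perturbation.

**Lemma 2** *Let $G\subset\Pi$ be open and let $C\subset\Pi$ be convex with $0\in C$. Suppose that $S=S_1\cup\dots\cup S_k$, with arbitrary sets $S_i$, and that there are continuous maps $E_i:S_i\to C$ with $\pi+E_i(\pi)\in G$ on $S_i$. Then there are $k$ continuous maps $S\to C$ satisfying (1).*

*Proof* Fix $i$. For $\pi\in S_i$, choose $r_\pi>0$ such that the open ball of radius $2r_\pi$ about $\pi+E_i(\pi)$ lies in $G$. Choose $\delta_\pi\in(0,r_\pi]$ such that $\|E_i(\tilde\pi)-E_i(\pi)\|<r_\pi$ whenever $\tilde\pi\in S_i$ and $\|\tilde\pi-\pi\|<2\delta_\pi$.

Let $O_i$ be the union of the open balls with centers $\pi\in S_i$ and radii $\delta_\pi$. Take a locally finite partition of unity $(\theta_\pi)$ on $O_i$ subordinate to them, and put $\tilde E_i:=\sum_\pi\theta_\pi E_i(\pi)$. Given $\xi\in O_i$, let $\pi$ have the largest $\delta_\pi$ among the indices with $\theta_\pi(\xi)>0$. All these indices are within $2\delta_\pi$ of $\pi$. Hence $\|\tilde E_i(\xi)-E_i(\pi)\|<r_\pi$, and so $\xi+\tilde E_i(\xi)\in G$.

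Finally, take a partition of unity $(\omega_i)$ on $\bigcup_iO_i$ with supports in the $O_i$. The maps $\min\{1,k\omega_i\}\tilde E_i$, extended by zero, satisfy (1), because at each point some $\omega_i$ is at least $1/k$. ∎

We also need some standard general position arguments.

**Lemma 3** *The following statements hold:*

*(i) For each positive integer $l\le m$ there are $l$ points $t_i\in T$ and $l$ functions $\varphi_i\in V$ with $\|\varphi_i\|=1$ and $\varphi_i(t_j)=\delta_{ij}$.*

*(ii) If $m\ge n$, there is $\varphi\in V^n$ with $\|\varphi\|=1$ such that, for each $\pi$, the set $Z(a+s\varphi,b,c)$ is solid for all but at most $n$ real values of $s$. If $m\ge n+1$, the same holds with $Q$ in place of $Z$.*

*(iii) If $m=\infty$, $S\subset\Pi$ and $\delta:S\to(0,\infty)$ is continuous, there is a continuous $f:S\to V^n$ such that $\|f(\pi)\|<\delta(\pi)$ and $Q(a+f(\pi),b,c)$ is solid for every $\pi\in S$.*

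*Proof* (i) This is Auerbach's argument. Take independent $g_1,\dots,g_l\in V$ and points $t_i$ that maximize $|\det(g_j(t_i))|$. Let $\varphi_i(t)$ be this determinant with $t_i$ replaced by $t$, divided by its original value.

(ii) Apply (i) with points $t_1,\dots,t_n$, and let $\varphi=(\varphi_1,\dots,\varphi_n)$. The vectors $a(t_i)+c+se_i$ are differences of points of $Z(a+s\varphi,b,c)$, and their determinant is a monic polynomial of degree $n$ in $s$. For $Q$, apply (i) with points $t_0,\dots,t_n$ and use the vectors $a(t_i)-a(t_0)+se_i$.

(iii) Choose a locally finite partition of unity $(\theta_\alpha)$ on $S$, with no $\theta_\alpha$ identically zero, and open balls $W_\alpha\subset V^n$, such that $\|g-a\|<\delta(\pi)$ whenever $g\in W_\alpha$ and $\theta_\alpha(\pi)>0$.

Let $\mathfrak d$ be the algebraic dimension of $V$, an infinite cardinal. Then $V$, and hence $S$, has a dense subset of cardinality at most $\mathfrak d$. By local finiteness, there are at most $\mathfrak d$ pairs $(\alpha,j)$ with $1\le j\le n$. Well-order them so that each has fewer than $\mathfrak d$ predecessors. A proper subspace of $V$ has empty interior. We can therefore choose $g_\alpha\in W_\alpha$, one coordinate at a time, so that $1$ and all the coordinates of all the $g_\alpha$ are linearly independent. Put $f(\pi):=\sum_\alpha\theta_\alpha(\pi)g_\alpha-a$. ∎

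**Lemma 4** *Let $S\subset\Pi$, and let $\xi:S\to\Pi$ and $\eta:S\to(0,\infty)$ be continuous.*

*(i) If $Z(\xi)$ is solid and $d(0_n,Z(\xi))<\eta$ on $S$, there is a continuous $v:S\to\mathbb R^n$ such that $\|v\|<\eta$ and $0_n\in\operatorname{int}Z(\xi+(-v,0,v))$ on $S$.*

*(ii) If $H(\xi)$ is solid and $h(\xi)<\eta$ on $S$, there is a continuous $(v,\beta):S\to\mathbb R^{n+1}$ such that $\|(v,\beta)\|<\eta$ and $\xi-(v,\beta,0_n)\in\mathcal I$ on $S$.*

*Proof* The conditions $v\in\operatorname{int}Z(\xi(\pi))$ and $\|v\|<\eta(\pi)$ can be met at each $\pi$. They are convex in $v$ and open in $\pi$, so a partition of unity gives a continuous solution. The perturbation $(-v,0,v)$ translates $Z$ by $-v$, which proves (i). The same argument for $H$, together with Lemma 1, proves (ii). ∎

Let $\mathcal Y$ be the flag manifold, whose points are the orthonormal bases $Y=(y_1,\dots,y_n)$ of $\mathbb R^n$ with each $y_j$ taken up to sign. The last lemma joins Schauder's theorem with a Borsuk–Ulam theorem of the type proved by Fadell and Husseini [6].

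**Lemma 5** *Let $C$ be a non-empty closed convex subset of a Banach space. Let $\Phi:C\times\mathcal Y\to C$ be continuous with relatively compact range, and let $L_j:C\to\mathbb R^{(n-j)\times n}$, $1\le j<n$, be continuous. Then some $(z,Y)\in C\times\mathcal Y$ satisfies*
$$\Phi(z,Y)=z,\qquad L_j(z)y_j=0\quad(1\le j<n).$$

*Proof* First let $C\subset\mathbb R^N$ be compact. Take a closed Euclidean ball $W$ about the origin with $C\subset\operatorname{int}W$, and extend the maps to $W$ by composing with a retraction onto $C$. Let $\gamma_j$ be the line bundle over $\mathcal Y$ with fiber $\mathbb Ry_j$. The required points are the zeros of the section
$$(z,Y)\mapsto\Big(z-\Phi(z,Y),\ \big(L_j(z)|_{\mathbb Ry_j}\big)_j\Big)$$
of the bundle $\mathbb R^N\oplus\bigoplus_j\operatorname{Hom}(\gamma_j,\mathbb R^{n-j})$ over $W\times\mathcal Y$. Its rank, $N+n(n-1)/2$, equals the dimension of the base.

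Deform $\Phi$ linearly to $0$, and each $L_j$ to the projection onto the last $n-j$ coordinates. No zero occurs on $(\operatorname{bd}W)\times\mathcal Y$ during this homotopy. The final section has exactly one zero, given by $z=0$ and $y_j=\pm e_j$. In the chart $Y=\exp X$, with $X$ skew-symmetric, its derivative returns $z$ and the entries of $X$ below the diagonal, so this zero is transversal. The intersection number mod 2 with the zero section is invariant under such homotopies [10, Chapter 5]. Hence the original section has a zero.

In general, take Schauder projections [9]. These are continuous maps $\sigma_r$ from the closure of the range of $\Phi$ into finite-dimensional compact convex subsets of $C$, with $\|\sigma_r(z)-z\|<1/r$. The first case gives solutions $(z_r,Y_r)$ for $\sigma_r\circ\Phi$. By compactness a subsequence converges, and its limit is a solution for $\Phi$. ∎

## 3 The primal-dual partition

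The main obstruction already occurs on the set of parameters of norm one
$$\Omega:=\{(a,1,c):\|a\|\le1,\ \|c\|\le1\}.$$

**Proposition 1** *Let $E_1,\dots,E_k$ be compact rules on $\Omega$ of size $\varepsilon\le\frac1{2(n+1)^2}$, where $k\le\min\{m,n+1\}+1$. Then there is $\pi\in\Omega$ such that all the parameters $\pi+E_i(\pi)$ are ill-posed.*

*Proof* By repeating rules, we may assume that $k=\min\{m,n+1\}+1$. All the perturbed parameters below have $b>0$, and for such parameters
$$\pi\in\mathcal U\cup\mathcal B\ \Longrightarrow\ c\ne0_n\text{ and }a_t\ne0_n\text{ for all }t\in T,\tag{2}$$
$$\pi\in\mathcal I\ \Longrightarrow\ 0_n\in\operatorname{int}Q.\tag{3}$$
To see (2), note that a feasible $x$ has $a_t'x>0$ for all $t$. Thus $a_t\ne0_n$ and $0_n\in M\setminus\operatorname{int}M$, whereas $c\notin M$ on $\mathcal U$ and $c\in\operatorname{int}M$ on $\mathcal B$. Implication (3) follows from Lemma 1, since $H$ projects onto $Q$.

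Suppose first that $m\le n$, so that $\mathcal I=\emptyset$. Apply Lemma 3(i) with $l=m$. By Brouwer's theorem, the map
$$\pi\mapsto\Big(-\sum_{i=1}^m\varphi_i\,E_i^a(\pi)(t_i),\ 1,\ -E_{m+1}^c(\pi)\Big)$$
of $\Omega$ into itself has a fixed point $\pi$. For $i\le m$, the coefficient vector of $\pi+E_i(\pi)$ at $t_i$ vanishes. The cost vector of $\pi+E_{m+1}(\pi)$ also vanishes. By (2), all these parameters are ill-posed.

Now let $m\ge n+1$ and $k=n+2$. Suppose, for a contradiction, that (1) holds with $S=\Omega$ and $G=\Pi_s$. By (2), we can prevent an outcome in $\mathcal U\cup\mathcal B$ by making one vector vanish. By (3), we can prevent an outcome in $\mathcal I$ by making $Q$ flat. These conditions compete for the same data, and we do not know beforehand which of them a given rule requires. We therefore sort the rules, and then pass gradually from conditions of one kind to conditions of the other.

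*Step 1: sorting the rules.* Let $w_i^+(\pi)$ and $w_i^-(\pi)$ be the distances from $\pi+E_i(\pi)$ to the complements of $\mathcal U\cup\mathcal B$ and of $\mathcal I$, respectively. The sum of these $2k$ continuous functions is positive on $\Omega$, and we normalize them so that it equals $1$. Put $\tau:=\sum_iw_i^+$, and let $\nu^\pm(\pi)$ be the number of indices $i$ with $w_i^\pm(\pi)>0$. No index is counted twice, so
$$\nu^+(\pi)+\nu^-(\pi)\le n+2.\tag{4}$$

We construct compact rules $F_1,\dots,F_k$ and $J_1,\dots,J_k$ of size $\varepsilon$ such that
$$\tau(\pi)\ge\tfrac12\ \Longrightarrow\ \pi+F_r(\pi)\in\mathcal U\cup\mathcal B\ \text{ for some }r\le\nu^+(\pi),\tag{5}$$
$$\tau(\pi)\le\tfrac12\ \Longrightarrow\ \pi+J_r(\pi)\in\mathcal I\ \text{ for some }r\le\nu^-(\pi).\tag{6}$$
The construction is the usual barycentric refinement of a cover. Arrange the $w_i^+$ as $w_{(1)}\ge\dots\ge w_{(k)}$, put $w_{(k+1)}:=0$, and let $\Delta_r:=w_{(r)}-w_{(r+1)}$. On the open set $\{\Delta_r>0\}$, the set of indices of the $r$ largest weights is well defined and locally constant. Let $i_r$ be its least element. Define
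$$F_r:=\min\{1,2k^2\Delta_r\}\,E_{i_r}\ \text{ where }\Delta_r>0,\qquad F_r:=0\ \text{ elsewhere}.$$
This is a compact rule of size $\varepsilon$.

If $\tau(\pi)\ge\frac12$, then $\sum_r\Delta_r=w_{(1)}\ge\frac1{2k}$ at $\pi$, so $\Delta_r\ge\frac1{2k^2}$ for some $r$. For this $r$ we have $F_r(\pi)=E_{i_r}(\pi)$, $w^+_{i_r}(\pi)>0$ and $r\le\nu^+(\pi)$. This proves (5). The same construction with the $w_i^-$ gives (6).

*Step 2: a system of equations.* Take $t_0,\dots,t_n$ and $\varphi_0,\dots,\varphi_n$ from Lemma 3(i). For $\pi\in\Omega$, $s\in[0,n+1]$ and $Y\in\mathcal Y$, define
$$p_i:=-F_{i+2}^a(\pi)(t_i),\qquad\chi_i:=\min\{1,\max\{0,s-i\}\}\qquad(0\le i\le n),$$
$$f_j:=J_j^a(\pi)\quad(1\le j\le n),\qquad g:=-\sum_{j=1}^ny_jy_j'\big(f_j-f_j(t_0)\big)\in V^n,$$
$$v:=\chi_0p_0+(1-\chi_0)(2n+1)\varepsilon e_1.$$
The function $g$ does not depend on the signs of the $y_j$. It satisfies
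$$g(t_0)=0_n,\qquad\|g\|\le2n\varepsilon,\qquad y_j'(g+f_j)\text{ is constant on }T\quad(1\le j\le n).\tag{7}$$
The norm bound holds because each coordinate of $g(t)$ in the basis $Y$ has absolute value at most $2\sqrt n\,\varepsilon$.

Let $\Phi(\pi,s,Y):=((\hat a,1,\hat c),\hat s)$, where
$$\hat a:=v+g+\sum_{i=1}^n\chi_i\varphi_i\,\big(p_i-v-g(t_i)\big),\qquad\hat c:=-F_1^c(\pi),$$
and $\hat s$ is the point of $[0,n+1]$ nearest to $s+\tau(\pi)-\frac12$.

If $s\le1$, the sum vanishes and $\|\hat a\|\le(4n+1)\varepsilon$. If $s\ge1$, then $v=p_0$ and $\|\hat a\|\le(2n^2+4n+1)\varepsilon$. Both bounds are at most $1$, so $\Phi$ takes values in $\Omega\times[0,n+1]$. It is continuous, and its range is relatively compact because the rules are compact.

By Lemma 5 there is $(\pi,s,Y)$ with $a=\hat a$, $c=\hat c$, $s=\hat s$ and
$$y_j'\big[(a+f_j)(t_i)-(a+f_j)(t_0)\big]=0\qquad(1\le j<n,\ 1\le i\le n-j).\tag{8}$$

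*Step 3: the contradiction.* At this solution the cost vector of $\pi+F_1(\pi)$ is zero. Also, $\chi_i=1$ implies $a(t_i)=p_i$. Hence, by (2),
$$\pi+F_1(\pi)\notin\mathcal U\cup\mathcal B,\qquad\pi+F_{i+2}(\pi)\notin\mathcal U\cup\mathcal B\ \text{ whenever }\chi_i=1.\tag{9}$$
There are three cases.

(a) $\tau(\pi)>\frac12$. Then $s=\hat s$ forces $s=n+1$, so all the $\chi_i$ equal $1$. Thus (9) applies to all of $F_1,\dots,F_{n+2}$, contradicting (5).

(b) $\tau(\pi)<\frac12$. Then $s=0$ and $a=(2n+1)\varepsilon e_1+g$. By (7), the first coordinate of $a$ is at least $\varepsilon$ on $T$. It stays non-negative after any perturbation of norm at most $\varepsilon$, so (3) contradicts (6).

(c) $\tau(\pi)=\frac12$. Choose $l\in\{0,\dots,n\}$ with $l\le s\le l+1$. Then $\chi_i=1$ for $i<l$, and $\chi_i=0$ for $i>l$. Thus (9) applies to $F_1,\dots,F_{l+1}$, and (5) gives
$$\nu^+(\pi)\ge l+2.$$
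Moreover, $a=v+g+\sum_{i=1}^l\varphi_id_i$ for certain $d_i\in\mathbb R^n$. Let $1\le j\le n-l$. By (7),
$$y_j'(a+f_j)=\text{constant}+\sum_{i=1}^l(y_j'd_i)\,\varphi_i .$$
Since $l\le n-j$, equations (8) give $y_j'd_i=0$ for $1\le i\le l$. So $Q(\pi+J_j(\pi))$ lies in a hyperplane, and $\pi+J_j(\pi)\notin\mathcal I$. Now (6) gives
$$\nu^-(\pi)\ge n-l+1.$$
Adding the two inequalities contradicts (4). ∎

Without compactness, an obstruction remains where the three stable classes meet, as in the scheme drawn in [7, Figure 1].

**Proposition 2** *If $m\ge n+1$, then $\kappa(\Pi,\Pi_s)\ge3$.*

*Proof* Choose $a^0\in V^n$ such that $Q_0:=\operatorname{conv}a^0(T)$ has $0_n$ in its interior, and choose $u\in\mathbb R^n$ with $0_n\notin Q_0+u$. Consider
$$\pi(\alpha,\gamma):=(a^0+\alpha u,\ 1,\ \gamma u),\qquad(\alpha,\gamma)\in[0,1]\times[-1,1].$$
Throughout this rectangle $\alpha u\in\operatorname{int}Q$.

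By Lemma 1, the edge $\alpha=0$ lies in $\mathcal I$, and so misses $\operatorname{cl}(\mathcal U\cup\mathcal B)$. The edge $\alpha=1$ misses $\operatorname{cl}\mathcal I$, since $0_{n+1}\notin H$ there. The edge $\gamma=1$ misses $\operatorname{cl}\mathcal U$, since $c\in\operatorname{int}M$ there.

The edge $\gamma=-1$ misses $\operatorname{cl}\mathcal B$. Indeed, for a parameter in $\mathcal B$ with $b>0$, normalizing a feasible point gives a unit vector $x$ with $a_t'x\ge0$ for all $t$, and hence $c'x\ge0$. At a limit point on this edge we would obtain a unit vector $x$ that is non-negative on $Q$ and has $u'x\le0$. This contradicts $\alpha u\in\operatorname{int}Q$.

Take $\varepsilon$ smaller than the distances from these compact edges to the respective closed sets, and let $E_1,\dots,E_k$ satisfy (1). Put $w_{\mathcal U}(\pi):=\sum_id(\pi+E_i(\pi),\Pi\setminus\mathcal U)$, and define $w_{\mathcal B}$ and $w_{\mathcal I}$ likewise. The function $w_{\mathcal U}+w_{\mathcal B}-w_{\mathcal I}$ is non-positive for $\alpha=0$ and non-negative for $\alpha=1$. The function $w_{\mathcal B}-w_{\mathcal U}$ is non-positive for $\gamma=-1$ and non-negative for $\gamma=1$.

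By the Poincaré–Miranda theorem [9], these two functions have a common zero. There $w_{\mathcal U}=w_{\mathcal B}=w_{\mathcal I}/2$, and this value is positive by (1). The rules therefore send one parameter into three disjoint sets, so $k\ge3$. ∎

**Theorem 1** *The following statements hold:*

*(i) $\kappa_c(\Pi,\Pi_s)=\min\{m,n+1\}+2$. If $m<\infty$, this is also the value of $\kappa(\Pi,\Pi_s)$.*

*(ii) If $m=\infty$, then $\kappa(\Pi,\Pi_s)=3$.*

*Proof* Propositions 1 and 2 give the lower bounds. For the upper bounds, fix $\varepsilon>0$.

If $m\le n$, we use $m+2$ constant rules $(-v_j,0,v_j)$ with $\|v_j\|\le\varepsilon$. Such a rule leads into $\mathcal U$ whenever $v_j\notin Z$. For $m<n$, take the $v_j$ affinely independent. They cannot all lie in $Z$, since $\dim Z\le m$.

For $m=n$, take the vertices and the barycenter of a small $n$-simplex. If all the vertices lie in $Z$, the rule given by the barycenter produces a parameter with $0_n\in\operatorname{int}Z$. For that parameter, $Z$ is a pyramid with base $Q$, because $\dim Q\le n-1$. Hence $0_n\notin Q$, so $0_{n+1}\notin H$ and the parameter is in $\mathcal B$.

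Now let $m\ge n+1$. Put $k:=n+2$ for (i) and $k:=2$ for (ii), and let $\delta:=\varepsilon/(k+4)$. For $1\le j\le k$, define
$$\xi_j(\pi):=(a+f_j(\pi),b,c),\qquad\eta_j:=(j+2)\delta.$$
In case (i), $f_j:=(j\delta/k)\varphi$, with $\varphi$ as in the assertion of Lemma 3(ii) about $Q$. In case (ii), $f_j$ is the map $f$ of Lemma 3(iii). In both cases $\|f_j\|\le\delta$.

Let $S_j$ be the set of ill-posed $\pi$ such that $Q(\xi_j(\pi))$ is solid and $h(\pi)\ne\eta_j$. For a given $\pi$, the first condition fails for at most $k-2$ indices and the second for at most one. So $S_1,\dots,S_k$ cover the ill-posed parameters. Each $S_j$ is the union of two disjoint relatively open parts, which we treat separately.

Where $h<\eta_j$, we have $h(\xi_j)<\eta_j+\delta$. Lemma 4(ii) gives a continuous perturbation into $\mathcal I$, of total norm less than $\eta_j+2\delta\le\varepsilon$.

Where $h>\eta_j$, we use that $0_n\in Z(\pi)$ for ill-posed $\pi$, so that $d(0_n,Z(\xi_j))<2\delta$. Lemma 4(i) gives a continuous perturbation of total norm less than $3\delta$ after which $0_n\in\operatorname{int}Z$. Since $3\delta\le\eta_j<h(\pi)$, we still have $0_{n+1}\notin H$, and the result lies in $\mathcal B$.

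On the remaining piece, $\Pi_s$, use the zero perturbation. Lemma 2 now gives $k+1$ rules. In case (i), all the perturbations lie in the $\varepsilon$-ball of a fixed finite-dimensional subspace, so these rules are compact. ∎

**Corollary 1** *Let $m<\infty$ and $k_0:=\min\{m,n+1\}+2$.*

*(i) Let $R:\Pi\to\Pi_s$ satisfy $\sup_\pi\|R(\pi)-\pi\|<\infty$. If $\Pi$ is covered by $k$ sets to each of which the restriction of $R$ is continuous, then $k\ge k_0$. In particular, a computation tree for $R$ that uses continuous operations and sign tests has at least $k_0$ leaves.*

*(ii) Let $k\ge k_0$, and draw a rule uniformly from a list of $k$ rules of size $\varepsilon$ on $\Pi$. The least possible worst-case probability of obtaining an ill-posed problem is exactly $(k_0-1)/k$.*

*Proof* (i) This follows from Lemma 2, rescaling and Theorem 1.

(ii) Any $k_0-1$ rules of the list fail simultaneously at some parameter, which gives the lower bound. For the converse we use a covering device in the manner of Kolmogorov and Ostrand [11].

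Take $E_1,\dots,E_{k_0}$ from Theorem 1. Take continuous weights $w_i\ge0$ with sum $1$, such that $w_i(\pi)>0$ only if $\pi+E_i(\pi)\in\Pi_s$. Put $s_0:=0$ and $s_i:=w_1+\dots+w_i$. For $1\le j\le k$, let
$$u_j:=\frac{2j-1}{2k},\qquad\rho_j:=\min_{1\le i<k_0}|u_j-s_i|.$$
Where $\rho_j>0$, there is a unique, locally constant index $i$ with $s_{i-1}<u_j<s_i$. Define the $j$th rule to be $\min\{1,2k\rho_j\}E_i$ there, and zero elsewhere. It can fail only if $|u_j-s_i|<\frac1{2k}$ for some $1\le i<k_0$. At a given parameter, each $i$ accounts for at most one $j$. ∎

## 4 The primal partition

We now prescribe the stable class that the perturbed problem must reach.

**Proposition 3** *Let $\emptyset\ne S\subset\Pi$.*

*(i) Suppose that $m\ge n+1$, that $\Pi_{IU}\subset S$, and that $0_{n+1}\in H$ on $S$. Then $\kappa_c(S,\mathcal I)=n+1$. If $m=\infty$, then $\kappa(S,\mathcal I)=1$.*

*(ii) Suppose that $m\ge n$, that $\Pi_{BB}\subset S$, and that every $\pi\in S$ satisfies $0_n\in Z$ and $(0_n,\beta)\notin H$ for all $\beta>0$. Then $\kappa_c(S,\mathcal B)=n+1$. If $m=\infty$, then $\kappa(S,\mathcal B)=1$.*

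*(iii) If $c\notin\operatorname{rint}M$ on $S$, then $\kappa_c(S,\mathcal U)=\kappa(S,\mathcal U)=1$.*

*Proof* (i) Fix $t_0\in T$. The parameters $(a,1,0_n)$ with $a(t_0)=0_n$ belong to $\Pi_{IU}$. Given $n$ compact rules, let $g(a)\in V^n$ have as its $j$th coordinate the $j$th coordinate of $E_j^a(a,1,0_n)$. By Schauder's theorem, the map $a\mapsto g(a)(t_0)-g(a)$ has a fixed point. There the $j$th rule makes the $j$th coordinate of $a$ constant, so the resulting set $Q$ is not solid. Hence none of the rules reaches $\mathcal I$.

For the upper bound, let $\xi_j(\pi):=\big(a+\frac{j\varepsilon}{3(n+1)}\varphi,b,c\big)$ for $1\le j\le n+1$. By Lemma 3(ii), the sets on which $Q(\xi_j)$ is solid cover $S$. On each of them $h(\xi_j)\le\varepsilon/3$. Apply Lemma 4(ii) with $\eta=2\varepsilon/3$, and then Lemma 2. If $m=\infty$ and compactness is not required, Lemma 3(iii) replaces these $n+1$ maps by one.

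(ii) All the parameters $(a,0,0_n)$ belong to $\Pi_{BB}$. Given $n$ compact rules, form $g(a)$ as above from the $E_j^a(a,0,0_n)$. At a fixed point of $-g$, the $j$th rule makes the $j$th coordinate of $a$ vanish. The resulting cone $M$ is not solid, so none of the rules reaches $\mathcal B$.

For the upper bound, the hypothesis on $H$ shows that
$$\delta(\pi):=\tfrac13\min\{\varepsilon,\ h(a,b-\varepsilon,c)\}$$
is positive and continuous on $S$. Let $\xi_j(\pi):=\big(a+\frac{j\delta(\pi)}{n+1}\varphi,\,b-\varepsilon,\,c\big)$ for $1\le j\le n+1$. By Lemma 3(ii), the sets on which $Z(\xi_j)$ is solid cover $S$. On each of them, apply Lemma 4(i) with $\eta=2\delta$. The result has $0_n\in\operatorname{int}Z$ and lies at distance less than $3\delta$ from $(a,b-\varepsilon,c)$, so it belongs to $\mathcal B$. Its distance from $\pi$ is at most $\varepsilon$, and Lemma 2 applies. If $m=\infty$, Lemma 3(iii) again gives a single rule.

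(iii) Proper separation of $c$ from $M$ gives a linear functional that is non-negative and not identically zero on $Z$. Hence $0_n\notin\operatorname{rint}Z$. The Steiner point of a compact convex set lies in its relative interior and is continuous for the Hausdorff distance [13]. Let $z\ne0_n$ be the Steiner point of $Z$, and put $v:=-\varepsilon z/\|z\|$. Then $v\notin Z$, since otherwise the open segment from $v$ to $z$, which contains $0_n$, would lie in $\operatorname{rint}Z$. So the compact rule $(-v,0,v)$ leads into $\mathcal U$. ∎

The next theorem gives the exact continuous counterpart of the density statements in [7, Theorem 2].

**Theorem 2** *The following statements hold:*

*(i) If $m\ge n+1$, then $\kappa_c(\Pi^P_I,\operatorname{int}\Pi^P_I)=n+1$.*

*(ii) If $m\ge n$, then $\kappa_c(\Pi^P_B,\operatorname{int}\Pi^P_B)=\kappa_c(\Pi_{BB},\operatorname{int}\Pi_{BB})=n+1$.*

*(iii) $\kappa_c(\Pi^P_U,\operatorname{int}\Pi^P_U)=1$.*

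*In each case, $\kappa=\kappa_c$ if $m<\infty$, and $\kappa=1$ if $m=\infty$.*

*Proof* By Lemma 1, the interiors in (i), (ii) and (iii) are $\mathcal I$, $\mathcal B$ and $\mathcal U$. An inconsistent $P$ has no strictly feasible point, so $0_{n+1}\in H$. If $P$ is bounded, then $\pi\notin\mathcal U$, so $0_n\in Z$. Its consistency also excludes $(0_n,\beta)\in H$ for $\beta>0$. If $P$ is unbounded, then $c\notin M$. The three parts of Proposition 3 now apply. ∎

## 5 The dual partition

The same argument gives the counterpart of [7, Theorem 3].

**Theorem 3** *The following statements hold:*

*(i) $\kappa_c(\Pi^D_I,\operatorname{int}\Pi^D_I)=1$.*

*(ii) If $m\ge n$, then $\kappa_c(\Pi^D_B,\operatorname{int}\Pi^D_B)=n+1$.*

*(iii) If $m\ge n+1$, then $\kappa_c(\Pi^D_U,\operatorname{int}\Pi^D_U)=n+1$.*

*In each case, $\kappa=\kappa_c$ if $m<\infty$, and $\kappa=1$ if $m=\infty$.*

*Proof* By Lemma 1, the three interiors are $\mathcal U$, $\mathcal B$ and $\mathcal I$.

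(i) On $\Pi^D_I$ we have $c\notin M$, so Proposition 3(iii) applies.

(ii) If $D$ is bounded, then $\pi\notin\mathcal U$, so $0_n\in Z$. A point $(0_n,\beta)\in H$ with $\beta>0$ would give $\lambda\ge0$ with $\sum_t\lambda_ta_t=0_n$ and $\sum_t\lambda_tb_t>0$. Adding multiples of $\lambda$ to a feasible point would make $D$ unbounded. Hence Proposition 3(ii) applies.

(iii) Since $\Pi^D_U=\Pi_{IU}\subset\Pi^P_I$, Proposition 3(i) applies. ∎
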